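# Newton Tracking at the Root-Mean-Square Delay: Nearly Optimal Asynchronous Minimization of Self-Concordant Sums

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the minimization of an average of $n$ self-concordant functions held by the nodes of a directed network, when gradients and Hessians reach a root node with arbitrary delays. Let $\Delta\ge1$ bound the local Bregman distances from the starting point to the solution. We give an affine-invariant Newton tracking method that converges globally under all finite delays. Given second-moment bounds on the delays, which may be unbounded and dependent, its expected time is $O(\tau_{\rm rms}\sqrt{n\Delta})$ times one logarithm, not counting the root's arithmetic. Here $\tau_{\rm rms}$ is the root-mean-square delay. For $\Delta\ge384n$ and in high dimension, this is optimal up to the logarithm among randomized methods making polynomially many queries. In the same regime we treat every deterministic schedule. A combinatorial quantity $\Lambda(T)$ decides whether the problem can be solved by time $T$, and its threshold is $\sqrt\Delta$ up to logarithms. For this last upper bound, the weights of the method are computed from the schedule.**

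## I. INTRODUCTION

This paper concerns $n$ agents that jointly solve

$$x^*=\arg\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where only agent $i$ can evaluate $f_i$ and its derivatives. Newton-type methods are attractive for (1) in learning, estimation and control because they are insensitive to conditioning. In a synchronous implementation, however, every step lasts as long as the slowest agent takes to answer.

Pan and Liu [1] proposed to track the global Newton direction asynchronously. They proved local linear convergence under bounded delays and left global convergence open. Their experiments suggest that asynchronous Newton tracking tolerates slow nodes and link failures much better than its synchronous counterpart. This raises a question about all methods: how much time can asynchrony save for Newton's method, when no agent's data may be ignored? We answer it, up to logarithms, for high-dimensional self-concordant problems in which the initial distance $\Delta$ is at least a constant multiple of $n$.

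**Asynchronous Methods.** The first-order methods in [2], [3] converge linearly over directed graphs, at rates that depend on the condition number and the largest delay. The second-order methods in [4], [5] also rely on strong convexity in a fixed norm. The method in [6] uses stale Hessians together with current gradients. The gain from asynchrony has been quantified for gossip-based methods [7], and for stochastic gradient methods under arbitrary computation speeds [8]. We know of no earlier global affine-invariant bound that improves on the largest delay when both gradients and Hessians arrive late.

**Global Newton Methods.** Recent decentralized Newton methods with global rates [9], [10] use synchronous consensus rounds. Self-concordance [11], [12] gives an affine-invariant theory, which was applied to synchronous distributed learning in [13]. Our benchmark is the path-following method of Dvurechensky and Nesterov [14]. For an initial gap $G$ in (1), it takes about $\sqrt{nG}$ iterations, each requiring fresh information from every node.

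We use several earlier ideas. Sums of old Taylor models appear in [4], [15], and waiting only for overly stale information appears in [16]. Refreshing a block after it has moved in its local norm goes back to Karmarkar [17]. Weighted central paths are used in [18], and together with lazy updates in [19]. In those lazy schemes a refreshed value is available at once, whereas ours arrives late. Our count of steps adapts an argument of [14]. The lower bound splits a chain of coupled variables among nodes as in [20] and hides directions at random as in [21].

### A. Major Contribution

Throughout, the $f_i$ are self-concordant, and time is the time spent waiting for the nodes.

- We propose a Newton tracking method, run at a root node, that converges globally under arbitrary finite delays. It needs neither $\Delta$ nor a delay bound (Theorem 3.1).
- With weights chosen from second-moment bounds on the delays, its expected time is $O(\tau_{\rm rms}\sqrt{n\Delta}\,L)$, where $L$ is logarithmic in the initial gap and the accuracy (Theorem 3.2). For $\Delta\ge384n$ and in high dimension, every randomized method with polynomially many queries needs time $\Omega(\tau_{\rm rms}\sqrt{n\Delta})$ under constant delays (Corollary 4.2). Synchronous methods can be slower than ours by a factor of order $\sqrt n/L$.
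- For every deterministic schedule, we show in the same regime that the problem becomes solvable when a quantity $\Lambda(T)$ reaches $\sqrt\Delta$, up to logarithms (Theorems 3.3 and 4.1). The upper bound uses weights that depend on the schedule. The lower bound holds even for methods that know the schedule.

### B. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_H=\langle Hv,v\rangle^{1/2}$ for $H\succeq0$. We put

$$\|v\|_{i,x}=\|v\|_{\nabla^2f_i(x)},\qquad D_i(y,x)=f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle .$$

Functions equal $+\infty$ outside their domains. Further, $F^*=F(x^*)$ and $G=F(x^0)-F^*$. For an accuracy $\varepsilon\in(0,1]$ we set $L=\lceil\log_2((G+2)/\varepsilon)\rceil$. The letters $C,C_1$ denote absolute constants, which we do not optimize.

### C. Organization

Section II describes the model and the method. Section III proves the upper bounds and Section IV the lower bound. Section V works out three delay patterns, and Section VI concludes.

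## II. PROBLEM SETTING AND ALGORITHM DEVELOPMENT

### A. Problem Setting

*Assumption 2.1:* Each $f_i$ is self-concordant. That is, it is convex and $C^3$ on an open convex domain, tends to $+\infty$ at the boundary, and satisfies $|\nabla^3f_i(x)[v,v,v]|\le2\|v\|_{i,x}^3$.

*Assumption 2.2:* The starting point $x^0$ lies in every domain, $\nabla^2F(x^0)\succ0$, and $F$ has a minimizer $x^*$. The number $\Delta\ge1$ satisfies $D_i(x^*,x^0)\le\Delta$ for all $i$.

Assumption 2.1 covers least squares and logarithmic barriers for private constraints. After scaling, it covers strongly convex functions with Lipschitz Hessians, such as regularized logistic losses. Unlike [1], we require every $f_i$ to be convex.

We use two standard facts [11, Ch. 2], [12, Sec. 4.1]. Let $x$ be in the domain of $f_i$ and let $r=\|y-x\|_{i,x}$. First, if $r<1$, then $y$ is in the domain and

$$(1-r)\|v\|_{i,x}\le\|v\|_{i,y}\le(1-r)^{-1}\|v\|_{i,x}.\tag{2}$$

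Integrating along the segment gives

$$|\langle\nabla f_i(y)-\nabla f_i(x)-\nabla^2f_i(x)(y-x),v\rangle|\le\frac{r^2}{1-r}\|v\|_{i,x}.\tag{3}$$

Second, $D_i(y,x)\ge r-\ln(1+r)$ for every $y$. Maximizing over $r$, we obtain for $0\le\eta\le1/2$

$$\eta\|y-x\|_{i,x}-D_i(y,x)\le-\eta-\ln(1-\eta)\le\eta^2.\tag{4}$$

The nodes form a strongly connected directed graph, and one of them acts as the root. A *request* carries a point $z$ from the root to node $i$. The *report* carries back $\nabla f_i(z)$ and $\nabla^2f_i(z)$. The *delay* is the whole round-trip time, including relaying, computation and retransmissions. The root's own arithmetic is not charged.

*Assumption 2.3:* The delay $\tau_{i,j}$ of request $j=0,1,\dots$ to node $i$ is finite.

A *schedule* is a family of nondecreasing functions $r_i$ with $r_i(s)\ge s+1$. A request sent to node $i$ at time $s\ge0$ is answered at time $r_i(s)$.

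*Definition 2.4:* Fix a schedule and $T\ge0$. A *chain* is a sequence of nodes $i_1,\dots,i_N$ whose consecutive round trips

$$T_0=0,\qquad T_m=r_{i_m}(T_{m-1})$$

satisfy $T_{N-1}\le T<T_N$. Its *count vector* $J\in\mathbb Z^n$ records how often each node occurs. We define

$$\Lambda(T)=\min\{\|J\|:J\text{ is the count vector of a chain}\}.$$

### B. Proposed Delay-Weighted Newton Tracking Mechanism

Choose weights satisfying

$$w_i\ge1,\qquad\sum_iw_i\le4n.\tag{5}$$

We follow the minimizers of $t\sum_if_i(x)+\sum_iw_iD_i(x,x^0)$ as $t$ grows from $0$ to $\infty$. They satisfy

$$\sum_i(t+w_i)\nabla f_i(x)=\sum_iw_i\nabla f_i(x^0).$$

This path leads from $x^0$ to $x^*$ for any weights. A unit step in its Hessian norm moves at most $1/\sqrt{w_i}$ in the local norm of node $i$. A report from that node therefore stays accurate for about $\sqrt{w_i}$ steps, which suggests weighting a node by its squared delay.

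The root keeps a *clock* $\theta_i^k$ that measures movement in the local norm of node $i$. Let $k_{i,j}$ be the first iteration $k$ with $\theta_i^k\ge j$. Request $j$ to node $i$ carries the *sample point* $z=x^{k_{i,j}}$. Its report defines the affine map

$$m_{i,j}(x)=\nabla f_i(z)+\nabla^2f_i(z)(x-z).$$

We set $m_{i,-2}=m_{i,-1}=m_{i,0}$. If $\theta_i^k=j+\beta$ with $j$ an integer and $0\le\beta<1$, the tracked gradient of node $i$ is

$$g_i^k=(1-\beta)\,m_{i,j-2}+\beta\,m_{i,j-1}.\tag{6}$$

The tracked Hessian $H_i^k$ is the matrix of this affine map. Thus each report has about one unit of its clock to arrive, and is then blended in gradually.

---

**Algorithm 1** Delay-Weighted Newton Tracking

**Initialize:** $\sigma=2^{-20}$, $M=32\sqrt n$, $t^0=0$, $\theta_i^0=0$. At time $0$ send $x^0$ to all nodes, and wait for their reports.

**For** $k=0,1,\dots$:

1. Call node $i$ *due* if $k=k_{i,j}$ for some $j\ge1$. Wait until the previous report of every due node has arrived. Then send $x^k$ to the due nodes.
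2. Form $g_i^k$ and $H_i^k$ by (6). Put $A^k=\sum_i(t^k+w_i)H_i^k$ and $y^k=\sum_ig_i^k(x^k)$.
3. Set $t^{k+1}=t^k+h^k$, where (with $1/0=\infty$)
$$h^k=\min\Big\{\frac{1+t^k}{M},\ \frac{3\sigma}{4\|y^k\|_{(A^k)^{-1}}}\Big\}.$$
4. Let $x^{k+1}$ solve the linear system $\sum_i(t^{k+1}+w_i)g_i^k(x)=\sum_iw_i\nabla f_i(x^0)$.
5. Set $\theta_i^{k+1}=\theta_i^k+\|x^{k+1}-x^k\|_{H_i^k}/(4\sigma)+4/M$.

---

### C. Implementation of the Proposed Mechanism

Each node has at most one pending request and answers at its own pace. After initialization, the root pauses only for reports that are due. It stores $O(n)$ Hessians and performs $O(nd^2+d^3)$ operations per iteration. All steps are invariant under affine changes of variables.

## III. CONVERGENCE ANALYSIS

Assumptions 2.1–2.3 are in force throughout this section.

*Theorem 3.1:* For any weights satisfying (5), Algorithm 1 is well defined and its iterates lie in every domain. The iterates and clocks do not depend on the delays, and

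$$F(x^k)-F^*\le(G+1)\,2^{-\lfloor k/K\rfloor},\qquad K=\lceil2^{23}\sqrt{n\Delta}\,\rceil .$$

In particular, $F(x^{KL})-F^*\le\varepsilon$.

*Theorem 3.2:* Fix the functions $f_i$. Let the delays be random, with arbitrary dependence, and suppose that $\mathbb E\tau_{i,j}^2\le\tau_i^2$ for all $i,j$, where $\tau_i>0$. Put

$$\tau_{\rm rms}^2=\frac1n\sum_i\tau_i^2,\qquad w_i=1+\frac{\tau_i^2}{\tau_{\rm rms}^2}.$$

Then the root obtains $x^{KL}$ in expected time at most $C\tau_{\rm rms}\sqrt{n\Delta}\,L$. With the weights $w_i=1$, the same bound holds with $\max_i\tau_i$ in place of $\tau_{\rm rms}$.

*Theorem 3.3:* For every schedule and every $T\ge0$, there are weights satisfying (5) and depending only on the schedule and $T$, with the following property. If $\Delta\ge n$ and

$$\Lambda(T)\ge C\sqrt\Delta\,L\ln(2\Delta L),$$

then the root obtains $x^{KL}$ by time $T$.

*Remark 3.4:* No condition number appears in these bounds, and $x^0$ need not be near $x^*$.

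The proofs occupy the next four steps.

### A. Step I: Tracking Errors

Write

$$a_i^k=t^k+w_i,\quad\delta^k=x^{k+1}-x^k,\quad u_i^k=\|\delta^k\|_{H_i^k},\quad\alpha_i^k=\theta_i^{k+1}-\theta_i^k,$$

and set $g_i^{-1}=g_i^0$. By construction, for all $k\ge0$,

$$\sum_ia_i^kg_i^{k-1}(x^k)=\sum_iw_i\nabla f_i(x^0).\tag{7}$$

The tracking error and the correction caused by blending are

$$e_i^k=g_i^{k-1}(x^k)-\nabla f_i(x^k),\qquad c^k=\sum_ia_i^k(g_i^k-g_i^{k-1})(x^k).$$

We call step $k$ *capped* if $h^k=(1+t^k)/M$, and *full* otherwise.

*Proposition 3.5:* For every $k$, the point $x^k$ lies in every domain, $A^k\succ0$, and the following hold.

(a) There are $\eta_i^k\in[0,1/2]$ such that $|\langle e_i^k,v\rangle|\le\eta_i^k\|v\|_{i,x^k}$ for all $v$, and $\sum_ia_i^k(\eta_i^k)^2\le\sigma^2n$.

(b) $\|c^k\|_{(A^k)^{-1}}\le\sigma/16$.

(c) $\|\delta^k\|_{A^k}\le\sigma$. For a full step, also $\|\delta^k\|_{A^k}\ge\sigma/2$.

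*Proof:* We use induction on $k$, proving (10) below at the same time. For $l<k$, part (c) says that $\sum_ia_i^l(u_i^l)^2\le\sigma^2$. Since $w_i\le4n$, it follows that

$$\alpha_i^l\le\frac1{4\sqrt{w_i}}+\frac1{8\sqrt n}\le\frac1{2\sqrt{w_i}}\le\frac12.\tag{8}$$

*Recent movement.* Define a window and its length by

$$I_i^k=\{0\le l\le k:\theta_i^l\ge\theta_i^k-4\},\qquad\ell_i=\sum_{l\in I_i^k,\ l<k}u_i^l.$$

The clock advances by at most $4$ within the window. Hence $\ell_i\le16\sigma$, and the sum has at most $M$ terms. Moreover $a_i^{l+1}\le(1+1/M)a_i^l$, so $a_i^k\le4a_i^l$ whenever $k-M\le l\le k$. Minkowski's inequality gives

$$\Big(\sum_ia_i^k\ell_i^2\Big)^{1/2}\le\sum_{\max(0,k-M)\le l<k}\Big(\sum_ia_i^k(u_i^l)^2\Big)^{1/2}\le2M\sigma.\tag{9}$$

*Comparison of norms.* For $k\ge1$, every report in $g_i^{k-1}$ or $g_i^k$ has index greater than $\theta_i^{k-1}-3\ge\theta_i^k-4$. Its sample point is therefore an iterate from the window $I_i^k$. This also holds for $k=0$.

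By (10) at earlier iterations, $\|\delta^l\|_{i,x^l}\le2u_i^l$ for $l<k$. Over the window these numbers sum to at most $32\sigma\le1/2$. Repeated use of (2) shows that $x^k$ is in the domain of $f_i$, and that the seminorms $\|\cdot\|_{i,x^l}$, $l\in I_i^k$, agree within a factor $2$. Tracked Hessians are convex combinations of Hessians at sample points, so

$$\|v\|_{i,x^k}\le2\min\{\|v\|_{H_i^k},\|v\|_{H_i^{k-1}}\}.\tag{10}$$

By (2), $H_i^k$ also has the same kernel as $\nabla^2f_i(x^0)$. Thus $A^k\succ0$.

*Part (a).* Let $m$ be a report of node $i$ whose sample point $z$ is in the window. Then $\|x^k-z\|_{i,z}\le4\ell_i\le1/2$. By (3),

$$|\langle m(x^k)-\nabla f_i(x^k),v\rangle|\le\eta_i^k\|v\|_{i,x^k},\qquad\eta_i^k:=64\ell_i^2.\tag{11}$$

This bound passes to the convex combination $e_i^k$. We have $\eta_i^k\le2^{10}\sigma\ell_i\le2^{14}\sigma^2\le1/2$. Hence (9) gives

$$\Big(\sum_ia_i^k(\eta_i^k)^2\Big)^{1/2}\le2^{11}\sigma^2M\le\sigma\sqrt n .$$

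*Part (b).* We have $c^0=0$, so let $k\ge1$. The map (6) is continuous and piecewise linear in the clock, and each slope is a difference of two reports. By (10) and (11),

$$|\langle(g_i^k-g_i^{k-1})(x^k),v\rangle|\le4\alpha_i^{k-1}\eta_i^k\|v\|_{H_i^k}\le2^{14}\sigma\Big(u_i^{k-1}+\frac{\ell_i}M\Big)\|v\|_{H_i^k}.$$

Multiply by $a_i^k$ and sum over $i$. The Cauchy–Schwarz inequality and (9) yield

$$|\langle c^k,v\rangle|\le2^{14}\sigma(2\sigma+2\sigma)\|v\|_{A^k}=\frac\sigma{16}\|v\|_{A^k}.$$

*Part (c).* Subtracting (7) from the system in line 4 gives

$$\Big(A^k+h^k\sum_iH_i^k\Big)\delta^k=-c^k-h^ky^k.\tag{12}$$

The matrix on the left lies between $A^k$ and $\frac{33}{32}A^k$. In the norm $\|\cdot\|_{(A^k)^{-1}}$, the right side is at most $13\sigma/16$, and for a full step it is at least $11\sigma/16$. Both claims follow. ∎

### B. Step II: Proof of Theorem 3.1

The clocks alone determine which reports enter each iteration, and the root waits for those reports. Hence the delays have no effect on the iterates or clocks. For the rate, put

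$$E^k=n(F(x^k)-F^*),\qquad U^k=E^k+\frac n{1+t^k}.$$

*A bound on the gap.* Take the inner product of (7) with $x^*-x^k$ and use the definition of $D_i$. This gives the identity

$$t^kE^k=\sum_iw_i\big[D_i(x^*,x^0)-D_i(x^k,x^0)\big]+\sum_ia_i^k\big[\langle e_i^k,x^*-x^k\rangle-D_i(x^*,x^k)\big].$$

The first sum is at most $4n\Delta$. The second is at most $\sigma^2n$, by (4) and Proposition 3.5(a). Therefore

$$t^kU^k\le6n\Delta.\tag{13}$$

*Descent.* Equation (12) can be written as $h^k\sum_ig_i^k(x^{k+1})=-c^k-A^k\delta^k$. By convexity,

$$h^k(E^{k+1}-E^k)\le h^k\sum_i\langle\nabla f_i(x^{k+1}),\delta^k\rangle=-\|\delta^k\|_{A^k}^2-\langle c^k,\delta^k\rangle-h^k\sum_i\langle e_i^{k+1},\delta^k\rangle .$$

We have $h^k\le a_i^k/M$ for every $i$. By (10) and Proposition 3.5(a), the last term is at most

$$\frac2M\sum_ia_i^k\eta_i^{k+1}u_i^k\le\frac\sigma{16}\|\delta^k\|_{A^k}.$$

Together with Proposition 3.5(b), this gives

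$$h^k(E^{k+1}-E^k)\le-\|\delta^k\|_{A^k}^2+\frac\sigma8\|\delta^k\|_{A^k}.$$

A full step therefore decreases $U^k$ by at least $3\sigma^2/(16h^k)$. A capped step increases $E^k$ by at most $\sigma^2M/(256(1+t^k))$, and it decreases $n/(1+t^k)$ by the larger amount $n/((M+1)(1+t^k))$. So $U^k$ is nonincreasing.

*Counting steps.* Suppose that $U^{k+N}>U^k/2$. By (13), $t^{k+N}\le12n\Delta/U^k$. Let $N_f$ of these $N$ steps be full and $N_c$ capped. Summing over the full steps,

$$N_f^2\le\Big(\sum h^l\Big)\Big(\sum\frac1{h^l}\Big)\le\frac{12n\Delta}{U^k}\cdot\frac{8U^k}{3\sigma^2}=\frac{32n\Delta}{\sigma^2}.$$

Since $(1+t^k)U^k\ge n$, the capped steps satisfy

$$(1+1/M)^{N_c}\le\frac{1+t^{k+N}}{1+t^k}\le1+12\Delta .$$

Thus $N_c\le2M\ln(1+12\Delta)\le64\sqrt{12n\Delta}$, and $N=N_f+N_c<K$. Hence $U^k$ at least halves in every $K$ steps. As $U^0=n(G+1)$, the theorem follows. ∎

### C. Step III: Proof of Theorem 3.2

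For $j\ge1$, the *slack* $\nu_{i,j}=k_{i,j+1}-k_{i,j}$ is the number of iterations between sending request $j$ and needing its report. A single slack may be short, but the slacks obey a joint bound.

*Lemma 3.6:* We have $\nu_{i,j}\ge\sqrt{w_i}$. With $\mathcal P_k=\{(i,j):j\ge1,\ k_{i,j+1}\le k\}$, we also have

$$\sum_{(i,j)\in\mathcal P_k}\frac{w_i}{\nu_{i,j}}\le k .$$

*Proof:* By (8), the clock is below $j+1/2$ at iteration $k_{i,j}$. So the increments $\alpha_i^l$ with $k_{i,j}\le l<k_{i,j+1}$ sum to at least $1/2$. The first claim now follows from (8).

By Cauchy–Schwarz, $1/\nu_{i,j}\le4\sum_l(\alpha_i^l)^2$ over the same range of $l$. For fixed $i$ these ranges are disjoint. The second claim follows because, for every $l$,

$$\Big(\sum_iw_i(\alpha_i^l)^2\Big)^{1/2}\le\frac{\|\delta^l\|_{A^l}}{4\sigma}+\frac{4\sqrt{4n}}M\le\frac12 .\qquad∎$$

Let $S_k$ be the time at which line 1 of iteration $k$ ends. Then $S_0=\max_i\tau_{i,0}$. For $k\ge1$, either $S_k=S_{k-1}$, or

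$$S_k=S_{k_{i,j}}+\tau_{i,j}\quad\text{for some }i\text{ and }j\ge1\text{ with }k_{i,j+1}=k.\tag{14}$$

For any $\kappa>0$ we have $\tau_{i,j}\le\kappa\nu_{i,j}+\tau_{i,j}^2/(4\kappa\nu_{i,j})$. Induction on $k$ then gives, for every realization of the delays,

$$S_k\le S_0+\kappa k+\sum_{(i,j)\in\mathcal P_k}\frac{\tau_{i,j}^2}{4\kappa\nu_{i,j}}.\tag{15}$$

Take $\kappa=\tau_{\rm rms}$ for the first choice of weights and $\kappa=\max_i\tau_i$ for the second. In both cases (5) holds and $\mathbb E\tau_{i,j}^2\le\kappa^2w_i$. In particular $\mathbb ES_0\le(\sum_i\mathbb E\tau_{i,0}^2)^{1/2}\le2\kappa\sqrt n$.

By Theorem 3.1, the set $\mathcal P_k$ and the slacks are deterministic. Taking expectations in (15) and applying Lemma 3.6, we get

$$\mathbb ES_k\le\kappa\big(2\sqrt n+\tfrac54k\big).$$

The choice $k=KL$ completes the proof. ∎

### D. Step IV: Proof of Theorem 3.3

There are finitely many chains. Let $\bar J$ be the point of least norm in the convex hull of their count vectors, and put $\lambda=\|\bar J\|>0$. Every count vector satisfies $\langle J,\bar J\rangle\ge\lambda^2$. Define the weights by

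$$\sqrt{w_i}=1+\sqrt n\,\bar J_i/\lambda .$$

They satisfy (5), and every chain has $\sum_m\sqrt{w_{i_m}}\ge\sqrt n\,\lambda$.

We claim that $S_k$ is the end time of a sequence of consecutive round trips, starting at time $0$, with $\sum_m\sqrt{w_{i_m}}\le k+2\sqrt n$. This holds for $k=0$, since $S_0=r_i(0)$ for some $i$. In case (14), append node $i$ to the sequence for $k_{i,j}$ and use $\sqrt{w_i}\le\nu_{i,j}$. The claim follows by induction.

If $S_k>T$, a prefix of this sequence is a chain, so $\sqrt n\,\lambda\le k+2\sqrt n$. Consequently,

$$S_{KL}>T\quad\Longrightarrow\quad\lambda\le C_1\sqrt\Delta\,L.\tag{16}$$

It remains to compare $\lambda$ with $\Lambda(T)$, which we do by randomized rounding.

*Lemma 3.7:* With $\rho=\lambda+\sqrt n$, we have $\Lambda(T)\le12\rho\ln(2\rho)$.

*Proof:* By Carathéodory's theorem, $\bar J$ is a mixture of the count vectors of at most $n+1$ chains, with probabilities $\pi_a$. Their mean length is at most $\sqrt n\,\lambda$. Keep the chains of length at most $2\sqrt n\,\lambda$, which have total probability at least $1/2$. Together they contain at most $2(n+1)\sqrt n\,\lambda\le4\rho^4$ intervals $[T_{m-1},T_m)$.

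Put $\gamma=8\ln(2\rho)$. Select each interval of each kept chain $a$ independently with probability $\min\{1,\gamma\pi_a\}$. A given point of $[0,T]$ lies in one interval of every chain, so it is left uncovered with probability at most $e^{-\gamma/2}=(2\rho)^{-4}$. With probability at least $3/4$, all left endpoints are covered. Then all of $[0,T]$ is covered, since every right endpoint in $[0,T]$ is also a left endpoint.

Let $Y_i$ count the selected intervals of node $i$. By independence,

$$\mathbb E\|Y\|^2\le\gamma^2\lambda^2+\gamma\sqrt n\,\lambda\le\gamma^2\rho^2 .$$

By Markov's inequality, some outcome covers $[0,T]$ and has $\|Y\|\le\sqrt2\,\gamma\rho$.

Now build a chain from time $0$. At the current time $s\le T$, choose a selected interval $[s',r_i(s'))$ containing $s$ and append node $i$. Since $r_i(s)\ge r_i(s')$, no interval is chosen twice. The count vector of this chain is at most $Y$ in every coordinate. ∎

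If $S_{KL}>T$ and $\Delta\ge n$, then (16) gives $\rho\le(C_1+1)\sqrt\Delta\,L$. For $C$ large enough, Lemma 3.7 then contradicts the hypothesis on $\Lambda(T)$. This proves Theorem 3.3. ∎

## IV. LOWER BOUND

A *method* may be randomized and may know the schedule. It sends any points to any nodes at any times, using all replies received so far, and it may have many pending requests. A reply reveals the germ of $f_i$ at the point, including its value and all existing derivatives, or states that the point is outside the domain. We require only that the number of requests up to time $T$ be bounded by a polynomial in $d$.

When the $r_i$ describe computation times, this model includes decentralized algorithms on any graph, because a controller that sees all results immediately can simulate them.

*Theorem 4.1:* Fix a schedule, a time $T\ge0$ and $\Delta\ge64(\Lambda(T)^2+n)$. For every method there is an instance, in a sufficiently large dimension, that satisfies Assumptions 2.1 and 2.2 with $G\le\Delta$, and on which the output $\hat x$ at time $T$ satisfies

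$$\mathbb P\big(F(\hat x)-F^*\ge1/8\big)\ge9/10 .$$

*Corollary 4.2:* Let $r_i(s)=s+\tau_i$ with $\tau_i\ge1$, and let $\Delta\ge384n$. Then the conclusion of Theorem 4.1 holds for $T=\tau_{\rm rms}\sqrt{n\Delta}/16$.

### A. Step I: The Instance

The instance resembles a train of blocks joined by ropes and held back by friction. The direction in which a block can move is revealed only after the preceding block has moved.

Let $\varphi$ be the even $C^1$ function equal to $0$ on $[0,1]$, to $(s-1)^2/2$ on $[1,2]$, and to $s-3/2$ on $[2,\infty)$. Define even functions $p$ on $(-5/2,5/2)$ and $q$ on $\mathbb R$, both vanishing at $0$, by

$$p''=(1-\varphi)^{-2},\qquad q''=(1+\varphi)^{-2}.$$

Both equal $s^2/2$ on $[-1,1]$. We have $p''\ge1$ and $|q'|\le3$. On $[0,2]$ we have $p''\le4$, so $p(2)\le8$ and $2\le p'(2)\le8$. On $[2,5/2)$ we have $p'(s)=p'(2)-2+(5/2-s)^{-1}$. Hence $p$ and $p'$ tend to infinity at $5/2$, and integration gives

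$$p(s)\le11+\ln p'(s)\qquad(1\le s<5/2).\tag{17}$$

Since $|\varphi'|\le1$, both $p$ and $q$ are self-concordant.

Take a chain $i_1,\dots,i_{N_0}$ with times $T_m$ and count vector $J$, where $\|J\|=\Lambda(T)$. Append the nodes $1,\dots,n$ to obtain a sequence of length $N=N_0+n$. Let $b_m=J_{i_m}+1$ be the number of occurrences of $i_m$ in this sequence. Then

$$\sum_{m=1}^N\frac1{b_m}=n,\qquad B:=\sum_{m=1}^Nb_m=\sum_i(J_i+1)^2\le2\Lambda(T)^2+2n\le\frac\Delta{32}.\tag{18}$$

The variable $x$ consists of blocks $x_0,\dots,x_{N-1}\in\mathbb R^{d'}$. For unit vectors $v_m$, write $z_m=\langle v_m,x_m\rangle$, and set $x_N=0$ and $z_N=0$. For $1\le m\le N$, define *link* $m$ by

$$\psi_m(x)=p\Big(\frac{z_{m-1}-z_m}{b_m}\Big)+q\Big(\frac{z_{m-1}+z_m}{b_m}\Big)+\frac{\|x_{m-1}\|^2-z_{m-1}^2+\|x_m\|^2-z_m^2}{b_m^2}.$$

We call the argument of $p$ the *stretch* of the link. If $|z_{m-1}|,|z_m|<1/2$, then

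$$\psi_m(x)=\big(\|x_{m-1}\|^2+\|x_m\|^2\big)/b_m^2,\tag{19}$$

which does not involve the unit vectors. With $P$ and $R$ chosen below, let $x^0=0$ and

$$f_i(x)=\sum_{m:\,i_m=i}\psi_m(x)-\frac Pn z_0-\ln\Big(1-\frac{\|x\|^2}{R^2}\Big).$$

Each $f_i$ is a sum of self-concordant functions and has a positive definite Hessian.

### B. Step II: The Minimizer

Replacing each $x_m$ by $z_mv_m$ increases no term. The minimization therefore reduces to a problem in $z$ that does not depend on $d'$ or on the $v_m$.

First omit the logarithm. Put

$$p_m=\frac1{b_m}\,p'\Big(\frac{z_{m-1}-z_m}{b_m}\Big),\qquad q_m=\frac1{b_m}\,q'\Big(\frac{z_{m-1}+z_m}{b_m}\Big).$$

The optimality conditions are

$$p_m-q_m=p_{m+1}+q_{m+1}\quad(1\le m<N),\qquad p_1+q_1=P.$$

We solve them backwards. Choose $z_{N-1}>0$ so that $p_N=1$. Suppose that $z_m>\dots>z_N=0$ have been chosen. As $z_{m-1}$ increases from $z_m$ to $z_m+5b_m/2$, the quantity $p_m-q_m$ passes from a nonpositive value to $+\infty$. So equation $m$ has a solution in this range. Finally, define $P=p_1+q_1$.

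Since $0\le q_m\le3/b_m$, (18) gives $1\le p_m\le P\le1+6n\le7n$. In particular, every stretch is at least $1$. Also $0\le z_m\le5B/2$. By (17), at this minimizer

$$\psi_m\le11+\ln(7nb_m)+15B/b_m .$$

Node $i$ owns $b=J_i+1\le\sqrt B$ links, all with $b_m=b$. Each $\psi_m$ vanishes at $0$ together with its gradient. Using $n\le B$, we obtain

$$D_i(x^*,0)\le\sqrt B\,\big(11+\ln(7B^{3/2})\big)+15B\le31B,\qquad G\le Pz_0/n\le18B.$$

Now restore the logarithm. As $R\to\infty$ it tends to zero uniformly on compact sets. The reduced objective without it is strictly convex, so the minimizers converge to the one just constructed. We can therefore fix $R$, independently of $d'$ and the $v_m$, so that

$$D_i(x^*,0)\le32B\le\Delta,\qquad G\le\Delta,$$

and every stretch at $x^*$ is at least $3/4$.

Consider a point $\hat x$ in the domain of $F$ with $|z_m|<1/8$ for all $m\ge N_0$. Each of its last $n$ stretches differs by at least $1/2$ from the corresponding stretch at $x^*$. Since $\nabla F(x^*)=0$, the number $n(F(\hat x)-F^*)$ is the sum of the Bregman distances of all the convex terms. As $p''\ge1$, each of these $n$ links contributes at least $1/8$. Thus

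$$|z_m|<1/8\ \text{ for all }m\ge N_0\quad\Longrightarrow\quad F(\hat x)-F^*\ge1/8.\tag{20}$$

This implication is trivially true outside the domain.

### C. Step III: Hidden Directions

Draw the $v_m$ independently and uniformly from the unit sphere. Consider a modified run up to time $T$. In it, a request sent during $[T_{m-1},T_m)$ is answered with links $m+1,\dots,N$ replaced by the quadratics (19).

Such a reply involves only $v_0,\dots,v_m$. It involves $v_m$ only if it comes from node $i_m$, and then it arrives no earlier than $r_{i_m}(T_{m-1})=T_m$. Hence, in the modified run, everything the method does before time $T_m$ is independent of $(v_m,\dots,v_{N-1})$. This applies to the output with $m=N_0$, because $T<T_{N_0}$.

For a point of norm less than $R$ that is independent of $v_l$, the standard spherical cap estimate gives

$$\mathbb P(|z_l|\ge1/8)\le2\exp\big(-d'/(128R^2)\big).$$

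The number of requests is polynomial in $d=Nd'$. For large $d'$, a union bound shows that both of the following hold with probability at least $9/10$:

- For each $m\le N_0$, every request of norm less than $R$ sent during $[T_{m-1},T_m)$ has $|z_l|<1/8$ for all $l\ge m$.
- The output has norm at least $R$, or has $|z_l|<1/8$ for all $l\ge N_0$.

On this event every modified reply is the true reply. For points of norm less than $R$ this follows from (19), and all other points lie outside both domains. By induction over the replies, the true run coincides with the modified run. Its output then has error at least $1/8$, by (20) or because $F(\hat x)=+\infty$. Averaging yields one choice of the $v_m$ for which this has probability at least $9/10$ over the method's randomness. Theorem 4.1 follows. ∎

*Proof of Corollary 4.2:* Use node $i$ exactly $\lfloor T\tau_i/(n\tau_{\rm rms}^2)\rfloor+1$ times. These round trips last longer than $T$ in total, so a prefix of them is a chain. Hence

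$$\Lambda(T)\le\frac T{\sqrt n\,\tau_{\rm rms}}+\sqrt n.\tag{21}$$

For the stated $T$, this gives $64(\Lambda(T)^2+n)\le\Delta/2+192n\le\Delta$. ∎

## V. EXAMPLES

Let $n\ge2$ and $\Delta\ge384n$. A synchronous method waits for all nodes in every round. By Corollary 4.2 with unit delays, it needs $\Omega(\sqrt{n\Delta})$ rounds in the worst case.

### A. One Slow Node

Let one node have delay $\sqrt n$ and the others delay $1$. Then $\tau_{\rm rms}\le\sqrt2$, and Algorithm 1 takes time $O(\sqrt{n\Delta}\,L)$, as if no node were slow. Synchronous methods need time $\Omega(n\sqrt\Delta)$. Constant delays can be measured during initialization, so the weights require no prior knowledge.

### B. Random Link Failures

Let every delay independently equal $\sqrt n$ with probability $1/n$, and $1$ otherwise. A synchronous round lasts at least $(1-1/e)\sqrt n$ in expectation. The second moments are at most $2$, so Algorithm 1 with $w_i=1$ takes expected time $O(\sqrt{n\Delta}\,L)$.

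### C. One Rotating Slow Node

For $a=0,1,\dots$, let node $i\equiv a+1\pmod n$ be suspended during $[a\sqrt n,(a+1)\sqrt n)$. For $s$ in that period its reply time is $r_i(s)=\max\{s+1,(a+1)\sqrt n\}$. All other delays equal $1$.

The chain that always picks the suspended node gives $\Lambda(T)\le T/n+\sqrt n$. This is the bound (21) for a network in which every node has delay $\sqrt n$. So every method needs time $\Omega(n\sqrt\Delta)$ on some instance, although only one node is slow at any moment. Here the instance is chosen after the schedule, whereas Theorem 3.2 fixes it before the delays are drawn. The example shows that time-averaged delay statistics cannot replace $\Lambda(T)$ in Theorem 3.3.

## VI. CONCLUSIONS

For self-concordant local functions, Newton tracking along a delay-weighted path converges globally, and its running time is governed by the root-mean-square delay. In high dimension and for $\Delta\ge384n$, this bound is optimal up to one logarithm. In the same regime, $\Lambda(T)$ determines up to logarithmic factors what can be achieved on any given deterministic schedule.

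Three questions remain open. We do not know whether the threshold of Theorem 3.3 can be attained without knowing the schedule. We have no matching lower bound when $\Delta$ is much smaller than $n$. Finally, our method uses a root that stores $O(n)$ Hessians, and it would be valuable to reach the same time with the symmetric, buffer-based communication of [1].
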